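# One Patient at a Time: The Statistical Cost of Local Planning in Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic treatment regimes (DTRs) are often learned by fitting a transition model, subtracting an uncertainty penalty from the reward, and planning by backward induction. The plan for one patient then does not depend on the reward functions of the others. We show that under partial coverage this has a statistical cost, and we determine that cost. Call a learning rule $q$-local if it consults the reward functions of at most $q$ patients when planning for one of them. For $K$-stage linear transition models with feature dimension of order $K$, the best $q$-local rule needs
$$\Theta\Big(\frac{K^4}{\epsilon^2}\Big(1+\frac{K^2}{K+q}\Big)\Big)$$
trajectories to be $\epsilon$-optimal. Backward induction therefore needs order $K^5/\epsilon^2$, whatever its estimator and penalty. The POLAR algorithm of Zhang et al. (2025) needs order $K^6/\epsilon^2$ for every choice of its multipliers, which contradicts its stated minimax optimality. For kernel transition models with eigenvalue decay $j^{-\omega}$, the optimal suboptimality is $n^{-1/2}(n/q)^{1/(2\omega)}$, up to a factor $\sqrt{\log n}$, until $q$ reaches $n^{1/(\omega+1)}$.

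## 1 Introduction

A dynamic treatment regime recommends each treatment from the patient's whole history (Murphy, 2003). Histories that start from different baseline states never merge. Once a model has been fitted, planning therefore splits into one problem per baseline state, and backward induction solves these problems separately.

Observational data usually cover only some policies, and the standard remedy is pessimism. Pointwise methods penalize each uncertain history-action pair and then plan as usual (Yu et al., 2020; Jin et al., 2021; Chang et al., 2021). Global methods evaluate each policy under its least favorable plausible model, which couples all baseline states (Xie et al., 2021; Zanette et al., 2021; Uehara and Sun, 2022; Wang et al., 2024). Zhang et al. (2025) developed the pointwise method POLAR for DTRs to avoid such minimax problems. For linear transitions they state a suboptimality of order $K^2\sqrt{\log n/n}$ from $n$ trajectories, with a lower bound of order $K^2/\sqrt n$. For Gaussian process (GP) transitions they obtain $n^{5/(2\omega)-1/2}$, up to logarithms, when $\omega>5$.

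Pointwise pessimism has been suspected of wasting data. Its known upper bounds carry extra dimension factors (Zanette et al., 2021), and Li et al. (2022) interpret it as facing a separate adversary in every context. Tran et al. (2025) show that its standard analysis breaks down in sparse models. There are also separations for particular algorithms, such as value-centric pessimism (Liu et al., 2026) and fitted Q-iteration (Xi and Xie, 2026). These results leave open whether a better estimator, penalty or tuning would remove the loss.

This paper shows that none would. First, we prove information-theoretic lower bounds for all rules that consult the rewards of $q$ patients. Second, we match them for every $q$ with a minibatch form of pessimism. Third, we show that POLAR loses a further factor $K$ because its penalty is concave in the uncertainty. The table summarizes the results, omitting logarithms in the last column.

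| Rule | Linear model: trajectories needed | GP model: suboptimality |
|---|---|---|
| POLAR | at least $K^6/\epsilon^2$ | at most $n^{5/(2\omega)-1/2}$ (Zhang et al.) |
| Best backward induction | $K^5/\epsilon^2$ | $n^{1/(2\omega)-1/2}$ |
| Best $q$-local rule | $K^6/(q\epsilon^2)$ for $K\le q\le K^2$ | $n^{-1/2}(n/q)^{1/(2\omega)}$ for $q\le n^{1/(\omega+1)}$ |
| Unrestricted | $K^4/\epsilon^2$ | $n^{1/(2\omega+2)-1/2}$ |

The last row is what analyses of global pessimism lead one to expect. Our contribution is the two middle rows and the lower bound for POLAR. The phenomenon is related to compound decision theory (Robbins, 1951) and to the need for information pooling in adaptive estimation (Cai, 2008). In our setting every rule sees all the data, and only access to the decision problems is restricted.

Section 2 sets up the model. Section 3 defines local rules and the minibatch method, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

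## 2 Preliminaries

At stage $k\le K$ the history is $h_k=(s_1,a_1,\dots,s_k)$, and the action $a_k$ lies in a finite set $\mathcal A_k$. The baseline state, which we also call the patient, has a known law $\mu_1$. Later states are real and follow
$$s_{k+1}=\langle w_k^*,\phi_k(h_k,a_k)\rangle+\varepsilon_k .$$
The known feature map $\phi_k$ takes values in a separable Hilbert space. The unknown parameter $w^*$ lies in
$$\mathcal W_0=\{w:\ \|w_k\|\le1\text{ and }\sup|\langle w_k,\phi_k\rangle|\le1\text{ for all }k\}.$$

The rewards $\bar r_k(h_k,a_k,s_{k+1})\in[0,1]$ are deterministic and available to the learner, and $R$ is their sum. Features and rewards are defined for all real states, so every $w$ defines transition dynamics $P_w$. Let $V^\pi(s)$ be the true expected value of $R$ under policy $\pi$ from baseline state $s$. For a policy $\pi^\dagger$ that is optimal among all policies, put
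$$\mathrm{Subopt}(\pi)=\mathbb E_{s\sim\mu_1}\big[V^{\pi^\dagger}(s)-V^\pi(s)\big].$$
The dataset $\mathcal D$ contains $n$ independent trajectories of a behavior policy, including their rewards. We write $\mathrm H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\|x\|_A^2=\langle x,Ax\rangle$.

**Assumption 1 (Noise).** The $\varepsilon_k$ are independent with a known symmetric density $f$ of variance $\sigma^2$. For all real $t$, $\mathbb Ee^{t\varepsilon_k}\le e^{t^2/2}$ and $\mathrm H^2(f,f(\cdot-t))\le Jt^2$.

The standard normal density qualifies. So does $\cos^2(\pi z/2)$ on $[-1,1]$, which also meets the bounded support and Lipschitz conditions that Zhang et al. impose in their linear model.

**Assumption 2 (Partial coverage).** Let $\Psi_k$ be the second-moment operator of $\phi_k$ under the behavior policy. For some optimal policy $\pi^\dagger$, the corresponding operator $\Sigma_k$ satisfies $\Sigma_k\preceq C\Psi_k$ for all $k$.

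This is the coverage condition of Zhang et al. (their Assumptions 3 and 4). We take $C\ge2$ throughout. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants that depend only on $f$.

## 3 Method

### 3.1 Local rules

The *reward section* at $s$ is the restriction of $(\bar r_k)_{k\le K}$ to histories that begin with $s_1=s$.

**Definition 1.** A learning rule is *$q$-local* if, for every $s$, its policy on histories beginning with $s$ is computed from the section at $s$ and at most $q-1$ other sections. The other sections may be chosen adaptively. The rule has unrestricted access to $\mathcal D$, $\mu_1$, $f$, the feature maps, the constants of the model class and a random seed.

There is no limit on computation. For a class $\mathcal M$ of instances, define
$$\mathfrak R_q(\mathcal M)=\inf_{q\text{-local }\hat\pi}\ \sup_{\mathcal M}\ \mathbb E\,\mathrm{Subopt}(\hat\pi).$$
Thus $\mathfrak R_\infty$ is the ordinary minimax risk.

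By *backward induction* we mean any recursion that computes the value and action at $h_k$ from the data, the rewards at $h_k$, and the values of the successors of $h_k$. Every such recursion is 1-local. This covers arbitrary transition estimators and penalties, including variance-dependent penalties and robust Bellman updates.

Q-learning from observed rewards is also 1-local. So is every iterate of exact natural policy gradient in a model fitted and penalized using $\mathcal D$, which is the update that POLAR approximates. A parametric policy trained on simulated trajectories from $m$ baseline states is $(m+1)$-local.

### 3.2 The modified DTR

For $\lambda>0$, let
$$\Lambda_k=\lambda I+\sum_{i=1}^n\phi_k^{(i)}\otimes\phi_k^{(i)},\qquad \hat w_k=\Lambda_k^{-1}\sum_{i=1}^ns_{k+1}^{(i)}\phi_k^{(i)},\qquad u_k=\|\phi_k(h_k,a_k)\|_{\Lambda_k^{-1}} .$$
We write $\Lambda,\Psi,\Sigma$ for the block-diagonal operators over all stages.

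In the linear model, POLAR subtracts a multiple of $\min\{2,2C_2u_k\}$ from the reward at stage $k$, where $C_2$ is a confidence width. We use instead
$$\widetilde R=R-\min\{2K,\gamma U\},\qquad U=\sum_{k=1}^Ku_k^2 .$$
Charging the increments of the penalty turns $\widetilde R$ into a sum of history-dependent stage rewards. Squaring the uncertainty adapts the inverse-count bonus that Lee and Oh (2025) use in online tabular problems. Let $\widetilde V_w^\pi(s)$ be the expectation of $\widetilde R$ under $P_w$ and $\pi$, starting from $s$.

### 3.3 Minibatch pessimism

**Algorithm 1.** The inputs are $q$, $\lambda$, $\gamma\ge0$, $\eta>0$ and a parameter set $\mathcal W$. To plan for patient $s$:

1. Draw $q-1$ patients independently from $\mu_1$. Insert $s$ at a uniformly random position to obtain $(s^1,\dots,s^q)$.
2. Without using that position, choose policies $(\pi^1,\dots,\pi^q)$ that maximize
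$$\mathcal J(\pi^1,\dots,\pi^q)=\inf_{w\in\mathcal W}\Big\{\frac1q\sum_{i=1}^q\widetilde V_w^{\pi^i}(s^i)+\eta\|w-\hat w\|_\Lambda^2\Big\}.$$
3. Treat $s$ with the policy at its position.

The algorithm is $q$-local. If the maximum is not attained, an arbitrarily small tolerance suffices. With $q=1$ and $\mathcal W=\{\hat w\}$, the algorithm is backward induction in the modified DTR. As $q$ grows it approaches regularized global pessimism in the style of Xie et al. (2021).

## 4 Theory

### 4.1 A general bound

One inequality gives all our upper bounds. It is stated relative to a reference parameter $w^\circ\in\mathcal W$ and a width $\beta\ge0$. Both may depend on the data and on the true model.

Call a pair $(h_k,a_k)$ *bad* if $|\langle w_k^\circ-w_k^*,\phi_k\rangle|>\beta u_k$. Let $p(s)$ be the supremum over policies of the true probability of meeting a bad pair from $s$, and let $p=\mathbb E_{s\sim\mu_1}p(s)$.

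**Theorem 1.** Suppose Assumptions 1 and 2 hold, $\lambda\ge\sup\|\phi_k\|^2$ for all $k$, and $\sup|\langle w_k-w_k^\circ,\phi_k\rangle|\le2$ for all $k$ and $w\in\mathcal W$. Put $D=\operatorname{tr}\big(\Psi(\Psi+\tfrac\lambda nI)^{-1}\big)$. With the convention $0/0=0$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Subopt}(\hat\pi)\lesssim K\sqrt{\frac{CD}n}+\underbrace{K\,\mathbb Ep+\frac{K^2\,\mathbb E\beta^2}\gamma+\frac{\gamma CD}n}_{\text{pointwise penalty}}+\underbrace{\eta\,\mathbb E\|w^\circ-\hat w\|_\Lambda^2+\frac{K^2C(1+D/q)}{\eta n}}_{\text{joint planning}} .$$

The penalty protects against the error $w^\circ-w^*$, and joint planning protects against the rest of the estimation error. The term $D/q$ is the cost of replacing the population by a batch.

### 4.2 Sharp rates for two transition models

#### 4.2.1 Linear transition model

In this subsection $f$ is supported on $[-1,1]$. Let $\mathcal L(K,d,C)$ be the class of instances that satisfy Assumptions 1 and 2 and have $\dim\phi_k\le\min\{k,d\}$ and $\|\phi_k\|^2\le\dim\phi_k$. Zhang et al. allow $\dim\phi_k\lesssim k$, which corresponds to $d\asymp K$.

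**Theorem 2 (Trade-off in the linear model).** Let $K\ge3$, $\log K\le d\le K/3$ and $n\ge CKd^2$. For every $1\le q\le\infty$,
$$\mathfrak R_q\big(\mathcal L(K,d,C)\big)\ \asymp\ K^{3/2}\sqrt{\frac{Cd}n}\ \sqrt{1+\frac{Kd}{K+q}} .$$
The lower bound holds with two actions per stage. For $q=1$ the upper bound is attained by backward induction.

Other patients' rewards help because Assumption 2 constrains the optimal treatments of the population. Those treatments depend on both the rewards and the dynamics, so the rewards carry evidence about the dynamics. A single section carries very little of it.

Cross-validating a penalty multiplier, as Zhang et al. recommend, is not a local operation. The next result allows a much stronger form of tuning.

**Theorem 3 (Oracle tuning).** Under the conditions of Theorem 2, let $\hat\pi_1,\dots,\hat\pi_N$ be 1-local rules with $\log N\le Kd/150$. Then some instance in $\mathcal L(K,d,C)$ has
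$$\mathbb E\min_{\ell\le N}\mathrm{Subopt}(\hat\pi_\ell)\gtrsim K^{3/2}d\sqrt{C/n}.$$

POLAR falls short of even this rate. Let $\widetilde M_\psi$ be the model with dynamics $P_{\hat w}$ and rewards $\bar r_k-\psi_k(u_k)$. Let $\mathrm{Opt}_\psi(\pi)$ be the suboptimality of $\pi$ in $\widetilde M_\psi$, that is, its optimization error.

**Theorem 4 (Lower bound for POLAR).** There is a constant $c_0$, depending only on $f$, with the following property. If $1\le d\le K/3$ and $n\ge c_0CK^2d^2$, then $\mathcal L(K,d,C)$ contains a two-action instance on which, with probability at least $1-2e^{-Kd/108}$,
$$\mathrm{Subopt}(\pi)+\mathrm{Opt}_\psi(\pi)\gtrsim K^2d\sqrt{C/n}.$$
This holds simultaneously for all policies $\pi$, all $0<\lambda\le n/(CK^2)$, and all nondecreasing concave functions $\psi_k$ with $\psi_k(0)=0$.

The theorem covers POLAR's penalty with arbitrary stage-specific, data-dependent multipliers, including zero. It applies to every implementation whose optimization error is small.

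**Corollary 1 (Sample complexity).** Let $K\ge9$ and $d=\lfloor K/3\rfloor$, fix $C$, and let $\epsilon$ be below a small constant. The least $n$ with $\mathfrak R_q\le\epsilon$ is of order $K^4\epsilon^{-2}\big(1+K^2/(K+q)\big)$.

This follows from Theorem 2 because $\mathfrak R_q$ is nonincreasing in $n$. Consulting up to $K$ patients gains at most a constant factor. Between $K$ and $K^2$, the required sample size is inversely proportional to $q$.

**Remark 1.** For $d\asymp K$ and, say, $n=K^{10}$, Theorem 4 gives $K^3/\sqrt n$. This contradicts the rate $K^2\sqrt{\log n/n}$ in Theorem 2 of Zhang et al., and the sample complexity in their Corollary 1. Their proof treats the feature dimension as a constant twice, in the confidence width and in a trace bound, although the dimension may be of order $k$. The model-shift corollary in their supplement is stated with leading term $K^3\sqrt{\log n/n}$, and Theorem 4 shows that this power of $K$ cannot be lowered. Their lower bound is unaffected. It uses $2^k$ actions and unknown rewards, and the case $q=\infty$ of Theorem 2 recovers its rate with two actions and known rewards.

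#### 4.2.2 Gaussian process transition model

We take the mean transition to lie in the unit ball of the kernel's reproducing kernel Hilbert space. This is the setting of the confidence band that Zhang et al. import from Chang et al. (2021). Let $\mathcal G(K,\omega,C)$ be the class of instances that satisfy Assumptions 1 and 2, have $\|\phi_k\|\le1$ and $|\mathcal A_k|\le n$, and in which the $j$th eigenvalue of each $\Psi_k$ is at most $j^{-\omega}$.

**Theorem 5 (Trade-off in the GP model).** Fix $K\ge1$, $C\ge2$ and $\omega>1$, and let $\bar q=\min\{q,\lceil n^{1/(\omega+1)}\rceil\}$. For all sufficiently large $n$ and every $1\le q\le\infty$,
$$\frac1{\sqrt n}\Big(\frac n{\bar q}\Big)^{\frac1{2\omega}}\ \lesssim\ \mathfrak R_q\big(\mathcal G(K,\omega,C)\big)\ \lesssim\ \sqrt{\frac{\log n}n}\Big(\frac n{\bar q}\Big)^{\frac1{2\omega}} .$$
The constants depend on $f,K,C,\omega$. The lower bound holds for a dose-selection problem with a fixed Sobolev kernel.

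The numerator 5 in POLAR's exponent $5/(2\omega)-1/2$ can thus be replaced by 1 for a suitable 1-local rule, and by nothing smaller for any such rule. The condition $\omega>5$ weakens to $\omega>1$. The proof shows that backward induction attains this exponent. Any further improvement of the exponent requires consulting polynomially many patients.

## 5 Conclusion and Discussion

Under partial coverage, offline data and joint planning substitute for each other at the rates of Theorems 2 and 5. Squaring and capping POLAR's penalty saves one factor of $K$ in the linear model. The remaining factor cannot be saved by any change of estimator or penalty within backward induction.

The results have several limitations. The parameter $q$ counts reward sections, and we do not claim that Algorithm 1 runs in polynomial time. The upper bounds are for scalar states and noise satisfying Assumption 1, and their tuning uses the constants of the class. The lower bounds are worst-case statements. In particular, the instances that separate local from unrestricted rules have rewards correlated with the unknown dynamics, which Assumption 2 permits. How much joint planning gains on clinical data remains an empirical question.

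## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Cai, T. T. (2008). On information pooling, adaptability and superefficiency in nonparametric function estimation. *Journal of Multivariate Analysis*, 99.

Chang, J., Uehara, M., Sreenivas, D., Kidambi, R. and Sun, W. (2021). Mitigating covariate shift in imitation learning via offline data with partial coverage. *NeurIPS*.

Foster, D. J., Han, Y., Qian, J. and Rakhlin, A. (2024). Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*.

Jayram, T. S. (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*.

Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.

Lee, H. and Oh, M. (2025). Minimax optimal reinforcement learning with quasi-optimism. *ICLR*.

Li, G., Ma, C. and Srebro, N. (2022). Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. arXiv:2205.10671.

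Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Liu, H., Snyder, B. and Wei, C.-Y. (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society B*, 65.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*.

Tran, N. P., Nika, A., Radanovic, G., Tran-Thanh, L. and Mandal, D. (2025). Sparse offline reinforcement learning with corruption robustness. arXiv:2512.24768.

Uehara, M. and Sun, W. (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.

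Wang, Z., Zhou, D., Lui, J. C. S. and Sun, W. (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.

Xi, S. and Xie, T. (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.

Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P. and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.

Yu, T., Thomas, G., Yu, L., Ermon, S., Zou, J., Levine, S., Finn, C. and Ma, T. (2020). MOPO: Model-based offline policy optimization. *NeurIPS*.

Zanette, A., Wainwright, M. J. and Brunskill, E. (2021). Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*.

Zhang, R., Zhang, X., Qi, Z., Wu, Y. and Xu, Y. (2025). POLAR: A pessimistic model-based policy learning algorithm for dynamic treatment regimes. arXiv:2506.20406.

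# Supplementary Materials

## A Analysis of the Uncertainty Measure

Write $D_k=\operatorname{tr}\big(\Psi_k(\Psi_k+\frac\lambda nI)^{-1}\big)$, so that $D=\sum_kD_k$. The following facts are standard. The leave-one-out argument is that of Mourtada and Rosasco (2022).

**Lemma S1.** Suppose $\lambda\ge\sup\|\phi_k\|^2$.

(i) $\mathbb E\operatorname{tr}\big(\Lambda_k^{-1}(\Lambda_k-\lambda I)\big)\le D_k$ and $\mathbb E\operatorname{tr}(\Lambda_k^{-1}\Psi_k)\le2D_k/n$.

(ii) $\hat w_k-w_k^*=\xi_k-b_k$, where $\|b_k\|\le1$ and $\|b_k\|_{\Lambda_k}^2\le\lambda$. Given the stage-$k$ features in $\mathcal D$, $\langle\xi_k,x\rangle$ is centered and sub-Gaussian with variance proxy $\|x\|^2_{\Lambda_k^{-1}}$ for every $x$.

*Proof.* (i) The first bound is Jensen's inequality for the concave map $X\mapsto\operatorname{tr}X(X+\lambda I)^{-1}$. For the second, draw one more feature vector $\phi$ from the behavior distribution. Let $z=\|\phi\|^2_{\Lambda_k^{-1}}\le1$. By the Sherman–Morrison formula, $z/(1+z)$ is the ridge leverage of $\phi$ in the enlarged sample. Exchangeability and the same Jensen bound give
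$$\mathbb E\frac z{1+z}\le\operatorname{tr}\Psi_k\big((n+1)\Psi_k+\lambda I\big)^{-1}\le\frac{D_k}n .$$
Now use $z\le2z/(1+z)$.

(ii) Take $\xi_k=\Lambda_k^{-1}\sum_i\varepsilon_k^{(i)}\phi_k^{(i)}$ and $b_k=\lambda\Lambda_k^{-1}w_k^*$. The bounds on $b_k$ follow from $\Lambda_k\succeq\lambda I$. The stage-$k$ noises are independent of the stage-$k$ features, and $\sum_i\langle\Lambda_k^{-1}x,\phi_k^{(i)}\rangle^2\le\|x\|^2_{\Lambda_k^{-1}}$. ∎

## B Proofs

We use three lemmas, proved in Section C.

**Lemma S2 (Change of dynamics).** Fix a policy, a baseline state and two transition dynamics $P,Q$. Let $\chi_k=\mathrm H^2\big(P_k(\cdot|h_k,a_k),Q_k(\cdot|h_k,a_k)\big)$ and $\chi=\sum_k\chi_k$. For every trajectory functional $g$ with values in $[0,1]$ and every $t>0$,
$$\mathbb E_Qg\le\mathbb E_Pg+t+\mathbb E_Q\min\{2,4\chi/t\}.$$
Consequently $|\mathbb E_Qg-\mathbb E_Pg|\le4\sqrt{\mathbb E_Q\chi}$.

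Let $\Sigma(s)$ be the block-diagonal second-moment operator of the features under $\pi^\dagger$, given $s_1=s$. Let $\mathcal T=\{\Delta:\sup|\langle\Delta_k,\phi_k\rangle|\le2\text{ for all }k\}$.

**Lemma S3 (Coverage of a batch).** In the setting of Theorem 1, let $s^1,\dots,s^q$ be independent draws from $\mu_1$, independent of $\mathcal D$. For every $a>0$,
$$\mathbb E\sup_{\Delta\in\mathcal T}\Big\{\frac1q\sum_i\|\Delta\|_{\Sigma(s^i)}-a\|\Delta\|_\Lambda^2\Big\}\lesssim\sqrt{\frac{CD}n}+\frac{C(1+D/q)}{an}.$$

**Lemma S4 (Information and testing).** Let $\theta$ be uniform on $\{\pm1\}^r$, and let $Y$ be an observation.

(i) If flipping any one coordinate of $\theta$ changes the law of $Y$ by at most $\chi$ in $\mathrm H^2$, then $I(\theta;Y)\le r\chi$.

(ii) If $I(\theta;Y)\le r/8$, then any estimators of the $r$ coordinates have average error probability at least $1/4$.

### B.1 Proof of Theorem 1

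Fix the data in Steps 1 and 2.

*Step 1: the reference model is almost pessimistic.* Let $P'$ follow the true dynamics before the first bad pair, and $P_{w^\circ}$ from that pair on. Its one-step squared Hellinger distance to $P_{w^\circ}$ is at most $J\beta^2u_k^2$. Also $\mathbb E^\pi_{P'}[R\mid s]\le V^\pi(s)+Kp(s)$. Apply Lemma S2 with $P=P'$, $Q=P_{w^\circ}$, $g=R/K$ and $t=4JK\beta^2/\gamma$. For all $\pi$ and $s$ this gives
$$\widetilde V^\pi_{w^\circ}(s)\le V^\pi(s)+Kp(s)+4JK^2\beta^2/\gamma. \tag{S1}$$
If $\beta=0$, then $P'=P_{w^\circ}$ and (S1) is immediate.

*Step 2: the optimal policy loses little.* Let $w=w^\circ+\Delta\in\mathcal W$, so that $\Delta\in\mathcal T$. Let $P''$ follow the true dynamics before the first bad pair, and $P_w$ from that pair on. Between $P''$ and $P_w$ we have $\chi_k\le J(\beta u_k+|\langle\Delta_k,\phi_k\rangle|)^2$ before that pair, and $\chi_k=0$ from then on.

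Put $U(s)=\operatorname{tr}(\Lambda^{-1}\Sigma(s))$, the true mean of $U$ under $\pi^\dagger$ from $s$. Since $P''$ agrees with the truth until the first bad pair, Minkowski's inequality gives
$$\big(\mathbb E^{\pi^\dagger}_{P''}[\chi\mid s]\big)^{1/2}\le\sqrt J\big(\beta\sqrt{U(s)}+\|\Delta\|_{\Sigma(s)}\big).$$
Because $\widetilde R\in[-2K,K]$, the second part of Lemma S2, with $Q=P''$, yields
$$\widetilde V_w^{\pi^\dagger}(s)\ge V^{\pi^\dagger}(s)-\gamma U(s)-3Kp(s)-12K\sqrt J\big(\beta\sqrt{U(s)}+\|\Delta\|_{\Sigma(s)}\big). \tag{S2}$$

*Step 3: comparison.* Let $Z=\|w^\circ-\hat w\|_\Lambda^2$, so that $\|w-\hat w\|_\Lambda^2\ge\frac12\|\Delta\|_\Lambda^2-Z$. The algorithm ensures
$$\mathcal J(\pi^1,\dots,\pi^q)\ge\mathcal J(\pi^\dagger,\dots,\pi^\dagger).$$
Bound the left side from above by taking $w=w^\circ$ and using (S1). Bound the right side from below by (S2). Since $K\beta\sqrt{U(s)}\le K^2\beta^2/\gamma+\gamma U(s)$, we obtain
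$$\frac1q\sum_i\big[V^{\pi^\dagger}(s^i)-V^{\pi^i}(s^i)\big]\lesssim\frac{K^2\beta^2}\gamma+\eta Z+\frac1q\sum_i\big[Kp(s^i)+\gamma U(s^i)\big]+K\sup_{\Delta\in\mathcal T}\Big\{\frac1q\sum_i\|\Delta\|_{\Sigma(s^i)}-a\|\Delta\|_\Lambda^2\Big\},$$
where $a=\eta/(24K\sqrt J)$.

When $s\sim\mu_1$, the batch is i.i.d. and independent of the position of $s$. The left side therefore has expectation $\mathbb E\,\mathrm{Subopt}(\hat\pi)$. Assumption 2 and Lemma S1 give $\mathbb EU(s^i)\le2CD/n$. Lemma S3 bounds the last term. ∎

### B.2 Proofs of Theorems 2 and 3

**Upper bound.** Take $\lambda=d$ and note that $D\le Kd$.

For $q\le K$, run Algorithm 1 with batch size one and $\mathcal W=\{\hat w\}$. Take $w^\circ=\hat w$ and $\beta=\max_k\|\hat w_k-w_k^*\|_{\Lambda_k}$. Then $p=0$ by the Cauchy–Schwarz inequality. For a standard Gaussian vector $g$, Lemma S1(ii) gives
$$\mathbb Ee^{\|\xi_k\|^2_{\Lambda_k}/4}=\mathbb Ee^{\langle g,\Lambda_k^{1/2}\xi_k\rangle/\sqrt2}\le\mathbb Ee^{\|g\|^2/4}\le2^{d/2}.$$
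Hence $\mathbb E\beta^2\le2d+8\log(K2^{d/2})\lesssim d$. The algorithm does not depend on $\eta$, so we may let $\eta\to\infty$ in Theorem 1. The choice $\gamma=\sqrt{Kn/C}$ gives the bound $K^{3/2}d\sqrt{C/n}$. This suffices because $d\le2Kd/(K+q)$.

For $K<q<\infty$, take $\mathcal W=\mathcal W_0$, $w^\circ=w^*$ and $\beta=\gamma=0$. Again $p=0$, and Lemma S1(ii) gives $\mathbb E\|w^*-\hat w\|^2_\Lambda\le4Kd$. The choice $\eta=\sqrt{KC(1+Kd/q)/(nd)}$ gives the bound $K^{3/2}\sqrt{Cd(1+Kd/q)/n}$. This suffices because $q\ge(K+q)/2$. For $q=\infty$, use batch size $Kd$.

**Lower bound.** Let $L=\lfloor K/3\rfloor\ge K/6$ and $B=\{L+1,\dots,2L\}$. All actions are $\pm1$. Write $x=(a_1,\dots,a_d)$. Let $\tau$ be the first $k\in B$ with $a_k=1$, and set $\tau=\infty$ if there is none. Let $[s]$ denote $s$ truncated to $[-2,2]$.

*Step 1: dynamics.* Set $\phi_k=x\,\mathbf 1\{\tau=k\}$ for $k\in B$, and $\phi_k=0$ at all other stages. For $k\in B$ let $w_k^*=\delta\theta_k$, where $\theta$ is uniform on $\{\pm1\}^{B\times d}$ and
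$$\delta=c_1\sqrt{CL/n},\qquad c_1=\min\{1,(200J)^{-1/2}\}.$$
Then $d\delta\le1$. So $w^*\in\mathcal W_0$, and all states after the first lie in $[-2,2]$.

*Step 2: rewards.* Let $\mu_1$ be uniform on $M$ points. Each point has a label $(\kappa,v)\in B\times\{-1,0,1\}^d$. Its reward at each of the stages $2L+1,\dots,3L$ is
$$\mathbf 1\{\tau=\kappa,\ a_{2L+1}=1\}\Big(\frac12+\frac{[s_{\kappa+1}]+2\delta\langle v,x\rangle}{10}\Big),$$
and its other rewards are zero. The factor in parentheses lies in $[0.1,0.9]$.

Given $x$, the best attainable value is $L\big(\frac12+\frac\delta{10}\langle\theta_\kappa+2v,x\rangle\big)$. The optimal $x^*$ therefore has $x_j^*=v_j$ if $v_j\ne0$, and $x_j^*=\theta_{\kappa j}$ otherwise. Every policy satisfies
$$\mathrm{Subopt}(\pi)\ge\frac{L\delta}5\sum_{j=1}^d\mathbb P^\pi(v_j=0,\ x_j\ne\theta_{\kappa j}). \tag{S3}$$

*Step 3: two priors on labels.* Given $\theta$, the $M$ labels are i.i.d. The stage $\kappa$ is uniform on $B$, and the $v_j$ are independent given $\kappa$, with the following probabilities.

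| Prior | $v_j=0$ | $v_j=\theta_{\kappa j}$ | $v_j=-\theta_{\kappa j}$ | Value of $\alpha$ |
|---|---|---|---|---|
| I | $\alpha$ | $\frac12-\alpha$ | $\frac12$ | $\frac1{10}\sqrt{L/(L+q)}$ |
| II | $\alpha$ | $\frac{1-\alpha}2$ | $\frac{1-\alpha}2$ | $1/(2\sqrt d)$ |

Condition on $(\theta,\kappa)$. Under Prior I, $x^*$ is uniform on the cube. Under Prior II, its second moment is $(1-\alpha^2)I+\alpha^2\theta_\kappa\theta_\kappa^\top\preceq\frac54I$. For $q=\infty$ we use only Prior II and replace $q$ by $M$, since every rule is $M$-local here.

*Step 4: data and coverage.* The behavior policy ignores the states. It draws $x$ uniformly. Independently, it sets $\tau=k$ with probability $2/(CL)$ for each $k\in B$, and $\tau=\infty$ otherwise. It always takes $a_{2L+1}=-1$. All observed rewards are thus zero, and $\mathcal D$ is independent of the labels given $\theta$.

For $k\in B$ we have $C\Psi_k=\frac2LI$. By Step 3 and the law of large numbers, $\Sigma_k$ converges as $M\to\infty$ to a matrix bounded by $\frac5{4L}I$. The instance therefore belongs to $\mathcal L(K,d,C)$ with probability tending to one. Since suboptimality is at most $K$, it suffices to bound the Bayes risk from below uniformly in $M$.

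*Step 5: what a local rule can learn.* Let $Y$ consist of the following, all independent given $\theta$:

- the data, the rule's seed, and a patient $s\sim\mu_1$;
- for each $k\in B$, a vector $\tilde v_k$ with the law of $v$ given $\kappa=k$;
- $q-1$ further labels.

Flip one coordinate $\theta_{kj}$. A trajectory is affected only if $\tau=k$, in which case the mean of one state moves by $2\delta$. Since $\mathrm H^2$ is subadditive over products, the law of the data changes by at most
$$n\cdot\frac2{CL}\cdot4J\delta^2\le\frac1{25}.$$
Under Prior I, the law of $\tilde v_{kj}$ changes by $(1-\sqrt{1-2\alpha})^2\le4\alpha^2$, and the law of each further label by at most $4\alpha^2/L$. These contributions total at most $4\alpha^2(L+q)/L=1/25$. Under Prior II they vanish. Lemma S4(i) gives
$$I(\theta;Y)\le2Ld/25. \tag{S4}$$

*Step 6: reduction to testing.* For each $(k,j)$, define an estimator $\hat\theta_{kj}$ from $Y$ as follows. Run the rule at $s$, presenting the label $(k,\tilde v_k)$ with the $j$th entry of $\tilde v_k$ replaced by zero. Answer each request for a new section with the next unused further label. Sample $x$ from the resulting policy and output $x_j$. This sampling needs no knowledge of $\theta$, because the first $d$ transitions are pure noise.

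Given $\theta$, the labels of unvisited patients are i.i.d., however the requests are chosen. The event $\{\kappa=k,v_j=0\}$ has probability $\alpha/L$ for every $\theta$. Hence $(\theta,\hat\theta_{kj})$ has the law of $(\theta,x_j)$ conditional on this event. By (S3), (S4) and Lemma S4(ii), the Bayes risk is at least
$$\frac{L\delta}5\cdot\frac\alpha L\sum_{k,j}\mathbb P(\hat\theta_{kj}\ne\theta_{kj})\ge\frac{L\delta\alpha d}{20}.$$
Prior I gives order $K^{3/2}\sqrt{Cd/n}\,\sqrt{Kd/(K+q)}$, and Prior II gives order $K^{3/2}\sqrt{Cd/n}$. The larger of the two proves Theorem 2. ∎

**Proof of Theorem 3.** Use Prior I with $q=1$. Condition on $\theta$, $\mathcal D$ and the seeds of all the rules. By 1-locality, each $\mathrm{Subopt}(\hat\pi_\ell)$ is then an average of $M$ independent variables in $[0,K]$. Its expected distance from its conditional mean is at most $K/\sqrt M$.

Let $\hat\ell$ minimize the conditional mean. Then
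$$\mathbb E\min_\ell\mathrm{Subopt}(\hat\pi_\ell)\ge\mathbb E\,\mathrm{Subopt}(\hat\pi_{\hat\ell})-NK/\sqrt M .$$
The index $\hat\ell$ is a function of $\theta$, $\mathcal D$ and the seeds, and does not involve the labels. Step 6 therefore applies to $\hat\pi_{\hat\ell}$ once $\hat\ell$ is appended to $Y$. This increases (S4) by at most $\log N\le Ld/25$. Since $3/25<1/8$, Lemma S4(ii) still applies. Let $M\to\infty$. ∎

### B.3 Proof of Theorem 4

Keep $L,B,x,\tau$ from Section B.2. Put
$$m=\frac n{2Cd},\qquad\nu=\frac{md}{L^2}=\frac n{2CL^2},\qquad\zeta=\frac{\sigma d}{162\sqrt\nu}.$$
For $c_0\ge1$ we have $\lambda\le\nu$ and $3\zeta\le1$.

*Step 1: the instance.* Let $w^*=0$. The baseline state is $0$ with probability $1/2$, and each $j\in\{1,\dots,d\}$ with probability $1/(2d)$. Features and rewards are zero except as listed.

| Patient | $\phi_k$ for $k\in B$ | Reward at stages $2L+1,\dots,3L$ |
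|---|---|---|
| $0$ | $x\,\mathbf 1\{\tau=k\}$ | $\frac12+\frac18\mathbf 1\{\tau<\infty\}([s_{\tau+1}]-\zeta)$ |
| $j\ge1$ | $\frac{\sqrt d}L\mathbf e_j\mathbf 1\{a_1=1\}$ | $\frac12+\frac\zeta{240}\mathbf 1\{a_1=1\}$ |

The optimal policy takes $\tau=\infty$ for patient $0$ and $a_1=1$ for the others. The behavior policy also takes $\tau=\infty$ for patient $0$, and takes $a_1=1$ with probability $1/C$ for the others. Thus $\Sigma_k=C\Psi_k$.

*Step 2: the design.* Let $N_j$ count the trajectories with $s_1=j$ and $a_1=1$. It is binomial with mean $m$. By Chernoff's bound, all $N_j$ lie in $[m/2,2m]$, except with probability at most $2de^{-m/8}$.

On this event, $\Lambda_k$ is the same diagonal matrix for all $k\in B$, with entries $\Lambda_{jj}=\lambda+N_jd/L^2\in[\nu/2,3\nu]$. For patient $0$, the uncertainty at stage $\tau$ is a number $u\le\sqrt{2d/\nu}$ that does not depend on $x$. For patient $j$ with $a_1=1$, the uncertainty at every stage of $B$ is
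$$u^{(j)}\ge\frac1L\sqrt{\frac d{3\nu}}\ge\frac u{3L}.$$
Monotonicity, concavity and $\psi_k(0)=0$ then give
$$\psi_k(u^{(j)})\ge\psi_k(u)/(3L). \tag{S5}$$

*Step 3: the estimation error.* We have $\hat w_{kj}=\sqrt d\,T_{kj}/(L\Lambda_{jj})$, where $T_{kj}$ is a sum of $N_j$ noise variables. These sums are independent given the counts.

Call $(k,j)$ *large* if $|T_{kj}|\ge\frac\sigma2\sqrt{N_j}$. For $c_0$ sufficiently large, the central limit theorem shows that this has probability at least $1/2$. A large pair has $|\hat w_{kj}|\ge\sigma/(9\sqrt\nu)$.

By Hoeffding's inequality, at least $Ld/3$ pairs are large, except with probability at most $e^{-Ld/18}$. In that case at least $L/5$ stages contain at least $d/6$ large pairs each. Call these stages *misleading*. They satisfy $\|\hat w_k\|_1\ge3\zeta$.

Neither exceptional event depends on $\lambda$, $\psi$ or $\pi$. For $c_0$ sufficiently large, their total probability is at most $2e^{-Kd/108}$.

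*Step 4: every penalty fails.* Suppose first that some misleading stage $k$ has $\psi_k(u)\le L\zeta/8$. The function $z\mapsto\mathbb E\big([z+\varepsilon]\big)$ is nondecreasing and equals $z$ on $[-1,1]$. So in $\widetilde M_\psi$, for patient $0$, taking $x=\operatorname{sign}\hat w_k$ and $\tau=k$ beats $\tau=\infty$ by at least
$$\tfrac L8(3\zeta-\zeta)-\tfrac{L\zeta}8=\tfrac{L\zeta}8 .$$
Let $A\ge L\zeta/8$ be the largest such advantage over all choices of $x$ and $\tau\in B$.

Let $y$ be the probability that $\pi$ takes $\tau<\infty$ for patient $0$. It is the same in both models, because all transitions before stage $\tau$ are pure noise. Then $\mathrm{Subopt}(\pi)\ge yL\zeta/16$ and $\mathrm{Opt}_\psi(\pi)\ge(1-y)A/2$. Their sum is at least $L\zeta/16$.

Otherwise every misleading stage has $\psi_k(u)>L\zeta/8$. By (S5), taking $a_1=1$ for a patient $j\ge1$ incurs a total penalty of at least $\frac L5\cdot\frac\zeta{24}=\frac{L\zeta}{120}$. That action is better than $a_1=-1$ by $L\zeta/240$ in the true model, and worse by at least $L\zeta/240$ in $\widetilde M_\psi$. Hence
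$$\mathrm{Subopt}(\pi)+\mathrm{Opt}_\psi(\pi)\ge L\zeta/480 .$$

In both cases the claim follows from $L\zeta\asymp K^2d\sqrt{C/n}$. ∎

### B.4 Proof of Theorem 5

Here constants may depend on $f,K,C,\omega$.

**Upper bound.** Use batch size $\bar q$ and $\lambda=\bar q$, and put $m=(n/\bar q)^{1/\omega}$. Then $\bar q\lesssim m$ and
$$D\le K\sum_{j\ge1}(1+\lambda j^\omega/n)^{-1}\lesssim m .$$
Let $\mathcal W=\{w:\|w_k-\hat w_k\|\le1\text{ for all }k\}$ and $w^\circ=w^*+\xi=\hat w+b$. By Lemma S1(ii), $w^\circ\in\mathcal W$ and $\|w^\circ-\hat w\|_\Lambda^2\le K\bar q$. The boundedness condition of Theorem 1 holds because $\|\phi_k\|\le1$.

Take $\beta^2=2\log(2Kn^{K+1})$. By Lemma S1(ii), each fixed pair is bad with probability at most $2e^{-\beta^2/2}$. The trajectory law of any policy has density at most $n^K$ with respect to that of the uniform policy. Therefore $\mathbb Ep\le2Kn^Ke^{-\beta^2/2}=1/n$. With $\gamma=\beta\sqrt{n/m}$ and $\eta=\sqrt{m/n}/\bar q$, Theorem 1 gives the bound $\sqrt{m\log n/n}$.

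When $q=1$ we have $\lambda=1$, so $|\langle b_k,\phi_k\rangle|\le u_k$. We may then take $\mathcal W=\{\hat w\}$ and $w^\circ=\hat w$, with $\beta+1$ in place of $\beta$. Backward induction thus attains the same bound.

**Lower bound.** Only the first stage has nonzero features or rewards.

*Step 1: the kernel.* The action is a pair $(a,z)\in\mathbb Z_m\times\{0,1,2\}$, where $a/m$ is a dose and $m\ge2$ is chosen below. The feature depends only on the dose, through the periodic Sobolev kernel
$$\mathsf k(t,t')=c_\omega\sum_{l\in\mathbb Z}(1+|l|)^{-\omega}e^{2\pi il(t-t')}.$$
The behavior policy takes a uniform dose and $z=0$. The nonzero eigenvalues of $\Psi_1$ are
$$c_\omega\sum_{l'\equiv l\ (\mathrm{mod}\ m)}(1+|l'|)^{-\omega},\qquad-m/2<l\le m/2 .$$
Each lies between $c_\omega(1+|l|)^{-\omega}$ and a multiple of it that depends only on $\omega$. For small $c_\omega$, the norm and eigenvalue conditions of $\mathcal G$ therefore hold for every $m$.

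The Gram matrix of the doses has smallest eigenvalue at least $c_\omega m^{1-\omega}$. Hence any function $g$ on the doses equals $\langle w,\phi_1\rangle$ for some $w$ with
$$\|w\|^2\le c_\omega^{-1}m^{\omega-1}\sum_ag(a)^2. \tag{S6}$$

*Step 2: dynamics.* Split the doses into $G$ groups of size $b\ge2$, so that $m=Gb$. There are two cases.

- If $4q\le n^{1/(\omega+1)}$, take $G=4q$ and $b=\lceil2(n/G)^{1/\omega}/G\rceil$.
- Otherwise take $G=\lceil n^{1/(\omega+1)}\rceil$ and $b=2$.

In both cases $m\asymp(n/\bar q)^{1/\omega}$ and $m^\omega G\lesssim n$. Also $3m\le n$ for large $n$.

Independently in each group $\ell$, choose a harmful dose $\theta_\ell$ uniformly. The mean of $s_2$ is $-\zeta$ at harmful doses and $0$ elsewhere, where $\zeta^2=c_2m/n$. Choose the constant $c_2$ so that $\zeta\le1$, $2Jc_2\le1/16$, and (S6) gives $\|w_1^*\|\le1$.

*Step 3: rewards and coverage.* Let $\mu_1$ be uniform on $M$ patients, whose labels are i.i.d. given $\theta$. A label is a dose $j$, drawn by first choosing a uniform group $\ell$. With probability $1/2$ we set $j=\theta_\ell$. Otherwise $j$ is uniform on the other doses of that group.

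Let $\varrho=\mathbb E\cos\varepsilon\ge1-\sigma^2/2\ge1/2$. The reward is $1/2$ when $z=1$. For the action $(j,2)$ it is
$$\tfrac12+\tfrac14\big(\sin s_2+\tfrac\varrho2\sin\zeta\big).$$
All other actions have reward zero. By symmetry of $f$, the action $(j,2)$ has mean reward $\frac12-\frac\varrho8\sin\zeta$ if $j$ is harmful, and $\frac12+\frac\varrho8\sin\zeta$ otherwise. A wrong decision about whether to take $(j,2)$ costs at least $\zeta/32$.

One optimal policy takes $(j,2)$ when $j$ is harmless, and a uniform dose with $z=1$ otherwise. As $M\to\infty$, its mass on each dose converges to at most
$$\frac1{2G(b-1)}+\frac1{2m}\le\frac3{2m}.$$
So Assumption 2 holds with probability tending to one, and it again suffices to bound the Bayes risk.

*Step 4: testing.* For the patient being treated, the pair $(j,\theta_\ell)$ can be generated as follows. Draw a uniform ordered pair $(j,j')$ of distinct doses in group $\ell$, and let a fair coin set $\theta_\ell$ to $j$ or $j'$. Reveal $\ell$, $j$, $j'$ and the harmful doses of all other groups. The rule must then guess the coin from $\mathcal D$ and at most $q-1$ further i.i.d. labels.

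The two laws of $\mathcal D$ satisfy $\mathrm H^2\le2nJ\zeta^2/m\le1/16$, so their total variation distance is at most $1/4$. In the first case of Step 2, a further label depends on the coin only if it falls in group $\ell$. The labels therefore add at most $q/G=1/4$ in total variation. In the second case $b=2$, so the labels are independent of $\theta$ and add nothing.

The error probability is thus at least $1/4$. The Bayes risk is at least $\zeta/128\asymp\sqrt{m/n}$. ∎

## C Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma S2

Up to its constant, the second inequality is a known consequence of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). We need the capped form, which we prove with a quadratic potential in the spirit of Lee and Oh (2025).

We may assume $t\le1$. The function $\Phi(v)=v+t(1-v^2)$ is concave, and $v\le\Phi(v)\le v+t$ on $[0,1]$. Let $m_k=\mathbb E_P[g\mid h_k,a_k]$ and $m_{K+1}=g$.

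Fix $(h_k,a_k)$ and put $X=\mathbb E_P[g\mid h_{k+1}]-m_k$. Then $|X|\le1$, and $X$ has mean zero under $P$. The two transition densities satisfy
$$f_Q-f_P=2\sqrt{f_Q}\big(\sqrt{f_Q}-\sqrt{f_P}\big)-\big(\sqrt{f_Q}-\sqrt{f_P}\big)^2 .$$
Conditionally on $(h_k,a_k)$, it follows that
$$|\mathbb E_QX|\le2\sqrt{\chi_k\mathbb E_QX^2}+\chi_k\le t\,\mathbb E_QX^2+2\chi_k/t .$$
Now $\Phi(m_k+X)-\Phi(m_k)=(1-2tm_k)X-tX^2$, and $|1-2tm_k|\le1$. Using concavity to average over the next action, we get
$$\mathbb E_Q[\Phi(m_{k+1})\mid h_k,a_k]\le\Phi(m_k)+2\chi_k/t .$$
Hence $W_k=\Phi(m_k)-\frac2t\sum_{j<k}\chi_j$ is a $Q$-supermartingale for the filtration generated by $(h_k,a_k)$.

Let $T$ be the first $k\le K$ with $\frac2t\sum_{j\le k}\chi_j\ge1$, and let $T=K+1$ if there is none. If $T\le K$, then $W_T\ge-1\ge g-2$ and $4\chi/t\ge2$. If $T=K+1$, then $W_T\ge g-2\chi/t$ and $4\chi/t<2$. In both cases $W_T\ge g-\min\{2,4\chi/t\}$. Optional stopping gives
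$$\mathbb E_QW_T\le\mathbb E_QW_1\le\mathbb E_Pg+t,$$
which proves the first inequality. For the second, drop the cap, optimize over $t$, and repeat the argument with $1-g$. ∎

### C.2 Proof of Lemma S3

We use offset symmetrization (Liang et al., 2015). Let $\rho_i$ be independent uniform signs. Suppose $|F_i(\Delta)-F_i(\Delta')|\le\|\Delta-\Delta'\|_{A_i}$ on $\mathcal T$, for positive trace-class operators $A_i$. Then
$$\mathbb E_\rho\sup_{\Delta\in\mathcal T}\Big\{\sum_i\rho_iF_i(\Delta)-a\|\Delta\|_\Lambda^2\Big\}\le\frac1{2a}\operatorname{tr}\Big(\Lambda^{-1}\sum_iA_i\Big). \tag{S7}$$

To see this, use Jensen's inequality to replace each $\rho_i$ by $\sqrt{\pi/2}$ times a standard normal variable. The Sudakov–Fernique inequality states that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum (Adler and Taylor, 2007, Theorem 2.2.3). We may therefore replace the sum by $\langle Y,\Delta\rangle$ with $Y\sim N(0,\frac\pi2\sum_iA_i)$. The supremum is then at most $\|Y\|^2_{\Lambda^{-1}}/(4a)$, which gives (S7).

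*Population term.* Let
$$\Xi_k=\sup_{\Delta\in\mathcal T}\big\{n\|\Delta_k\|^2_{\Psi_k}-2\|\Delta_k\|^2_{\Lambda_k}\big\}\ge0,\qquad\Xi=\sum_k\Xi_k .$$
Write $y_i=\langle\Delta_k,\phi_k^{(i)}\rangle\in[-2,2]$, and define $y_i'$ from an independent copy of the sample. We have
$$y_i'^2-2y_i^2=\tfrac32(y_i'^2-y_i^2)-\tfrac12(y_i'^2+y_i^2).$$
Jensen's inequality and random swapping of each pair give
$$\mathbb E\Xi_k\le\mathbb E\sup_{\Delta\in\mathcal T}\Big\{3\sum_i\rho_iy_i^2-\|\Delta_k\|^2_{\Lambda_k}\Big\}\le72D_k .$$
The last step uses (S7), Lemma S1(i), and the fact that $3y^2$ is 12-Lipschitz on $[-2,2]$. By Jensen's inequality and Assumption 2, every $\Delta\in\mathcal T$ satisfies
$$\mathbb E_s\|\Delta\|_{\Sigma(s)}-\frac a2\|\Delta\|_\Lambda^2\le\sqrt{\frac{C\Xi}n}+\sqrt{\frac{2C}n}\|\Delta\|_\Lambda-\frac a2\|\Delta\|_\Lambda^2\le\sqrt{\frac{C\Xi}n}+\frac C{an}.$$

*Sampling term.* Given the data, symmetrization and (S7) with $A_i=4\Sigma(s^i)/q^2$ give
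$$\mathbb E\sup_{\Delta\in\mathcal T}\Big\{\frac1q\sum_i\|\Delta\|_{\Sigma(s^i)}-\mathbb E_s\|\Delta\|_{\Sigma(s)}-\frac a2\|\Delta\|_\Lambda^2\Big\}\le\frac4{aq}\operatorname{tr}(\Lambda^{-1}\Sigma).$$
By Assumption 2 and Lemma S1(i), the right side has expectation at most $8CD/(aqn)$. Adding the two terms and using $\mathbb E\Xi\le72D$ proves the lemma. ∎

### C.3 Proof of Lemma S4

(i) Independence of the coordinates gives $I(\theta;Y)\le\sum_iI(\theta_i;Y\mid\theta_{-i})$. Fix $\theta_{-i}$, and let $f_\pm$ be the two densities of $Y$. Bound the Kullback–Leibler divergence of each from their average by the chi-squared divergence. The conditional information is then at most
$$\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\mathrm H^2(f_+,f_-)\le\chi .$$

(ii) Independence also gives $\sum_iI(\theta_i;Y)\le I(\theta;Y)$. Let $p_i$ be the error probability for coordinate $i$. The inequalities of Fano and Pinsker give $I(\theta_i;Y)\ge2(\frac12-p_i)^2$. By Jensen's inequality, the average $\bar p$ satisfies $2(\frac12-\bar p)^2\le\frac18$. Hence $\bar p\ge\frac14$. ∎
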